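# SELECTION RATES IN PARTIALLY LINEAR AUTOREGRESSION: PAIRS AND TRIPLES OF SHIFTED LAG SETS

Claude

*Autonomous unpublished manuscript*

**Abstract:** We ask how small a coefficient can be and still be selected in a partially linear autoregression whose nonparametric component is an $s$-Hölder function of the lags in a set $D$. The series is a geometrically mixing Markov chain. On some cube, its transition density is positive, $s$-Hölder, and smooth in the variables outside $D$. Let $\kappa_2$ and $\kappa_3$ measure the largest overlaps among two and three shifted copies of $D$. For any $\gamma<\min\{1/2,\ 4s/(4s+\kappa_2),\ 9s/(6s+\kappa_3)\}$, we construct a penalty function method that, with probability tending to one, selects every coefficient larger than $T^{-\gamma}$ and no zero coefficient. The number of lags does not enter this bound, and each of its three terms is sharp in a suitable range. When the linear regressors are the remaining lags up to a sufficiently high order, the minimax exponent is $1/2$ exactly when $\kappa_2\le 4s$, and for $d$ consecutive lags it is $\min\{1/2,\ 4s/(4s+d-1)\}$ for every $s>0$. When $\kappa_3=3\kappa_2>12s$, the minimax exponent for a least favourable smooth regressor is the strictly smaller number $3s/(2s+\kappa_2)$, in place of $4s/(4s+\kappa_2)$. Below the parametric rate, therefore, pairwise overlap does not determine the worst-case exponent.

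*Key words and phrases:* Curse of dimensionality, higher-order influence function, lag selection, minimax rate, nonlinear time series, partially linear model.

## 1. Introduction

Choosing the regressors of a nonlinear time series model is a long-standing problem. Cheng and Tong (1992) and Yao and Tong (1994) proved that cross-validation selects lags consistently in nonparametric autoregression, and Gao and Tong (2004) treated partially linear models. Dong, Gao and Tong (2007) brought the penalty function method of Zheng and Loh (1995) to this setting, with the aim of reducing the sample size that selection requires. Their consistency theorem concerns one fixed model and permits any rate of penalization with $\Lambda_T\to\infty$ and $\Lambda_T/T\to0$. It leaves open how many observations are needed to select a coefficient of a given size, and how this number depends on the nonparametric regressors.

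For independent data there is a well-developed theory of the corresponding estimation problems. With $s$-Hölder nuisance functions of $d$ covariates, the benchmark rate is $T^{-1/2}+T^{-4s/(4s+d)}$. It is attained by higher-order influence functions, under conditions on the design density when $s<d/4$ (Robins et al. (2008, 2009, 2017), Liu et al. (2017)). Aronow and Lopatto (2026) study the effect of a rough design on variance estimation, and Bunea (2004) studies consistent covariate selection. For time series, the theory known to us is of first order, from Gao and Yee (2000) to the tests of Shi and Shah (2026). The latter need the product of two regression errors to be $o_P(T^{-1/2})$, which at the usual $d$-variate rates means $s>d/2$. The Hölder-class rates in this literature deteriorate as $d$ grows.

We study the autoregression
$$Y_t=U_t^\tau\beta+\phi(X_t)+e_t,\qquad t=1,\dots,T. \tag{1.1}$$
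Here $X_t=(Y_{t-i})_{i\in D}$ for a nonempty set $D\subset\{1,\dots,L\}$, and $U_t=u(W_t)\in R^p$ is a known smooth function of $W_t=(Y_{t-1},\dots,Y_{t-L})$. The leading case is the *lag design*, in which $U_t$ consists of the lags outside $D$.

In (1.1) the law of the regressors is generated by the same transition density as the response. Roughness in the lags $D$ reappears in the design only in the shifted sets $D+1,D+2,\dots$. Under the smoothness and mixing conditions stated below, we obtain three results from this observation.

First, for every $D$ and $s$ we give a selection rate whose exponent involves $D$ only through the overlaps of pairs and triples of its shifts. Interactions among four or more shifts cost nothing further. Second, a lower bound for pairs gives the exact threshold for the parametric exponent for every $D$ in the lag design. It also gives the exact exponent at every smoothness for consecutive lags, the setting of classical order determination. Third, a lower bound for triples shows that a slower rate, $T^{-3s/(2s+\kappa_2)}$, is minimax in exponent for certain rough models with a least favourable regressor. To our knowledge this cubic obstruction has not appeared before in the theory of partially linear models.

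Section 2 describes the method and states the theorems. Section 3 works out examples. The mixing assumption and all proofs are in the appendix.

## 2. Higher-Order Penalty Function Method

We begin with notation. Put $D_j=D+j$ and define
$$\kappa_2=\max_{i<j}|D_i\cap D_j|,\qquad \kappa_3=\max_{i<j<l}\big\{3|D|-|D_i\cup D_j\cup D_l|\big\}. \tag{2.1}$$
The expression in braces equals $|D_i\cap D_j|+|D_l\cap(D_i\cup D_j)|$. Hence $\kappa_3\le3\kappa_2$, and shifts of the form $0,j,2j$ show that $\kappa_3\ge2\kappa_2$. Let
$$\gamma_0=\min\Big\{\frac{4s}{4s+\kappa_2},\ \frac{9s}{6s+\kappa_3}\Big\}. \tag{2.2}$$
Then $\gamma_0-1/2$ has the sign of $4s-\kappa_2$.

Let $I$ be a compact interval, taken to be $[0,1]$ after rescaling. Write $\|\cdot\|_s$ for the Hölder norm of order $s>0$ on a cube with side $I$, so that $s=1$ means Lipschitz. The regression function is $m(y)=u(y)^\tau\beta+\phi(y_D)$, where $y_D=(y_i)_{i\in D}$. The quantities $s,L,D$ and $u$ are fixed as $T\to\infty$.

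**Assumption 2.1.** The function $u$ is infinitely differentiable. No combination $b^\tau u$ with $b\ne0$ agrees on $I^L$ with a function of $y_D$ alone.

**Assumption 2.2.** (i) $\{Y_t\}$ is a Markov chain of order $L$. The conditional density of $Y_t$ at $y_0$, given $W_t=(y_1,\dots,y_L)$, is $q(y_0,\dots,y_L)$.

(ii) On $I^{L+1}$ we have $q\ge1/M$ and $\|q\|_s\le M$, and $|\partial^\nu q/\partial y_i^\nu|\le M_\nu$ for all $\nu\ge1$ and $i\in\{0,\dots,L\}\setminus D$.

(iii) $\|\phi\|_s\le M$, $|\beta|\le M$ and $P(W_t\in I^L)\ge1/M$.

Given (iii), part (ii) holds with suitable constants when the errors are independent and identically distributed with a positive smooth density. Conditional heteroscedasticity is also allowed, and no smoothness is needed outside the cube. Let $\mathcal M$ be the set of laws satisfying (1.1), Assumption 2.2 and Assumption A.1 of the appendix. The last of these asks for stationarity, geometric absolute regularity, and martingale difference errors with bounded conditional variance.

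Set $c=\min(s,1)/(4L+8)$, $k=\lceil1/c\rceil$ and $H=(k+2)L$. Let $\omega_t$ be the indicator that $Y_{t-1},\dots,Y_{t-H}$ all lie in $I$, and let $f$ be the density of the measure $P(W_t\in\cdot\,,\ \omega_t=1)$. Define
$$g(X_t)=E[U_t\mid X_t,\omega_t=1],\qquad \Sigma=\int_{I^L}\{u(y)-g(y_D)\}\{u(y)-g(y_D)\}^\tau f(y)\,dy .$$

An initial stretch of $o(T)$ observations supplies crude estimators $\hat m$ and $\hat f$. Compute $\hat g$ and $\hat\Sigma$ from $\hat f$ in the way that $g$ and $\Sigma$ are computed from $f$, and put $\hat v(y)=\hat\Sigma^{-1}\{u(y)-\hat g(y_D)\}$. Since $\hat v\hat f$ is orthogonal to every function of $y_D$,
$$\beta=\int\hat v\,m\,\hat f. \tag{2.3}$$
Our estimator is
$$\hat\beta=\int\hat v\,\hat m\,\hat f+\frac1{T_1}\sum_t\omega_t\,\hat v(W_t)\{Y_t-\hat m(W_t)\}-\hat B, \tag{2.4}$$
where the sum runs over the last $T_1=T-o(T)$ observations. The first two terms are a one-step version of the estimator of Robinson (1988). Their bias is
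$$B=\int\hat v\,(m-\hat m)(f-\hat f), \tag{2.5}$$
and $\hat B$ is the estimator of $B$ constructed in Lemmas A.2 and A.3. The selected subset is
$$\hat A=\arg\min_{A\subset\{1,\dots,p\}}\Big\{T\sum_{a\notin A}\hat\beta_a^2+\Lambda_T|A|\Big\}. \tag{2.6}$$

Let $A_*=\{a:\beta_a\ne0\}$. We say that a selector $\hat A$, of any kind, has *resolution* $r_T$ if
$$\inf_{P\in\mathcal M}P\big(\{a:|\beta_a|\ge r_T\}\subset\hat A\subset A_*\big)\to1 .$$
If $r_T\to0$, this implies $P(\hat A=A_*)\to1$ for each fixed model. The *minimax exponent* $\gamma_*$ is the supremum of those $\gamma$ for which some selector has resolution $T^{-\gamma}$.

We can now state the main results.

**Theorem 2.1.** *Let Assumption 2.1 hold and fix $\gamma<\gamma_0$. The correction $\hat B$ can be tuned so that, uniformly over $\mathcal M$,*
$$\hat\beta-\beta=\Sigma^{-1}\frac1T\sum_{t=H+1}^T\omega_t\{U_t-g(X_t)\}e_t+o_P(T^{-1/2})+o_P(T^{-\gamma}). \tag{2.7}$$
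*In particular, if $\kappa_2<4s$ and $\gamma=1/2$, then $\sqrt T(\hat\beta-\beta)\to N(0,\sigma^2\Sigma^{-1})$ in distribution under every law in $\mathcal M$ with constant conditional variance $\sigma^2$.*

**Theorem 2.2.** (i) *In the setting of Theorem 2.1, suppose that $\Lambda_T\to\infty$ and $\Lambda_T\ge T^{1-2\gamma}$. Then (2.6) has resolution $2(\Lambda_T/T)^{1/2}$. When $\kappa_2<4s$, every diverging penalty is therefore admissible.*

(ii) *In the lag design, let $n_i(m)$ be the $L^2(I^L)$ distance from $m$ to the functions of the form $by_i+\psi$, with $b$ constant and $\psi$ free of $y_i$. There is an estimator $\hat D$ with $P(\hat D=D)\to1$ uniformly over the laws in $\mathcal M$ for which $\min_{i\in D}n_i(m)\ge2/\log T$. Over these laws, (i) holds with $\hat D$ in place of $D$.*

In the lower bounds we take $L\ge L_0=\{1+\lceil(4s+\kappa_2)/(8s)\rceil\}\max D$. We also take $M$ and the $M_\nu$ larger than constants depending only on $s$, $L$ and $\nu$. The selector is allowed to know $D$.

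**Theorem 2.3.** *Suppose that $\kappa_2>4s$, with $L$, $M$ and $M_\nu$ as just described.*

(i) *In the lag design, no selector has resolution $T^{-\gamma}$ for any $\gamma>4s/(4s+\kappa_2)$. This remains true if $\mathcal M$ is restricted to independent and identically distributed Gaussian errors.*

(ii) *If $\kappa_3=3\kappa_2$, there is a scalar regressor $u$, satisfying Assumption 2.1 and not depending on $T$, for which no selector has resolution $o(T^{-3s/(2s+\kappa_2)})$.*

**Corollary 2.1.** *Under Assumption 2.1, $\gamma_*\ge\min(1/2,\gamma_0)$. With $L$, $M$ and $M_\nu$ as in Theorem 2.3, the following hold.*

(i) *In the lag design, $\gamma_*=1/2$ if and only if $\kappa_2\le4s$.*

(ii) *In the lag design, if $\kappa_2>4s$ and $\kappa_3\le3s+9\kappa_2/4$, then $\gamma_*=4s/(4s+\kappa_2)$.*

(iii) *If $\kappa_2>4s$ and $\kappa_3=3\kappa_2$, the smallest value of $\gamma_*$ over regressors satisfying Assumption 2.1 is $3s/(2s+\kappa_2)$.*

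**Remark 2.1.** Correcting a one-step estimator by $U$-statistics is the method of Robins et al. (2008, 2017). Truncating such statistics jointly in several resolution levels appears there and, for cubic functionals, in Kerkyacharian and Picard (1996). The seminorm in Lemma A.3 is a weighted version of the cut norm of Frieze and Kannan (1999). The idea that a rough mean can pass for noise is used by Wang et al. (2008), and the second moment argument for Theorem 2.3(ii) is of the kind used for spiked matrices by Perry et al. (2018). What we add is the reduction of (2.5) to forms with small overlaps, the reduction of these to three factors, and the two constructions in which shifted copies of one rough function imitate a parametric term.

**Remark 2.2.** (i) The method uses $s$ and the constants defining $\mathcal M$. It is designed to establish attainable rates, and we make no claim about its computational cost or small-sample behaviour.

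(ii) In Theorem 2.3(ii), the regressor is a product of smooth functions of several lags and the errors are conditionally heteroscedastic. We do not know whether plain lags can produce the same rate.

(iii) For $\kappa_2>4s$ and $3s+9\kappa_2/4<\kappa_3<3\kappa_2$, we prove only that the worst-case exponent lies between $9s/(6s+\kappa_3)$ and $4s/(4s+\kappa_2)$.

## 3. Some Examples

In this section $L$, $M$ and $M_\nu$ are as in Theorem 2.3.

**Example 3.1.** Let $D=\{1,\dots,d\}$ in the lag design. Then $\kappa_2=d-1$ and $\kappa_3=2(d-1)$, so that for every $s>0$
$$\gamma_*=\min\Big\{\frac12,\ \frac{4s}{4s+d-1}\Big\}.$$
Take $s=2$, corresponding to the two derivatives assumed by Dong, Gao and Tong (2007). For $d\le8$, the penalty $\log T$ in (2.6) resolves coefficients of order $(\log T/T)^{1/2}$. For $d\ge10$ no method does so. A penalty of order $T^{1/2}$, as in their simulations, corresponds to coefficients of order $T^{-1/4}$. This resolution is attainable for $d\le24$ and unattainable for $d\ge26$.

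**Example 3.2.** For hourly data with daily and weekly effects, consider $D=\{1,2,24,25,168,169\}$. Here $\kappa_2=3$. Lipschitz smoothness therefore suffices for root-$T$ estimation and for selection with any diverging penalty. The benchmark threshold for six unstructured covariates is $s=3/2$.

**Example 3.3.** Suppose that all positive differences of elements of $D$ are distinct, as for $D=\{1,2,4,\dots,2^{d-1}\}$ with $d\ge2$. Then $\kappa_2=1$, and $s>1/4$ gives the parametric rate however large $d$ is.

Now let $s<1/4$. For two lags, $\kappa_3=2$ and the worst-case exponent is $4s/(4s+1)$. If $D$ contains three lags $a,b,c$, the sets $D_a,D_b,D_c$ meet pairwise in the distinct points $a+b$, $a+c$ and $b+c$. Thus $\kappa_3=3$, and the worst-case exponent is $3s/(2s+1)$. The third lag lowers the exponent, and no later lag lowers it again.

**Remark 3.1.** The cubic rate is not confined to small $s$. For $n\ge3$, the set $D=\{a+10\cdot2^i:a\in\{1,2,4\},\ 1\le i\le n\}$ has $\kappa_2=n$ and $\kappa_3=3n$. Corollary 2.1(iii) applies to it whenever $n>4s$.

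## Appendix

The letter $C$ denotes constants that depend only on $s,L,u,M,M_\nu$ and the tuning constants, and $T$ is taken to be large. Unless stated otherwise, integrals are over unit cubes.

**Assumption A.1.** The process $\{Y_t\}$ is strictly stationary and absolutely regular, with mixing coefficient at lag $n$ at most $Me^{-n/M}$. With $\mathcal F_t=\sigma(Y_i:i<t)$, we have $E[e_t|\mathcal F_t]=0$ and $E[e_t^2|\mathcal F_t]\le M$.

We first describe the division of the sample. Take the windows $(Y_t,\dots,Y_{t-H})$ at successive multiples $t$ of $\lceil\log^2T\rceil$, and form $N_0+1$ folds of $n=\lfloor T/\log^4T\rfloor$ windows each. The constant $N_0$ is that of Lemma A.2. The sum in (2.4) begins $\lceil\log^2T\rceil$ steps after the last window. Applying the definition of absolute regularity once at each gap shows that the joint law of the windows and the final stretch is within $CT\exp(-\log^2T/M)=o(1)$, in total variation, of the product of their marginal laws. We therefore treat them as independent.

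For $0\le i\le k+1$, let $\omega_{ti}$ be the indicator that the $(i+1)L$ values preceding $Y_t$ lie in $I$. Let $f_i$ be the density of $P(W_t\in\cdot\,,\ \omega_{ti}=1)$, so that $f=f_{k+1}$. Define
$$(\mathcal T_q\psi)(y_1,\dots,y_L)=\int\prod_{j=1}^Lq(y_j,\dots,y_{j+L})\,\psi(y_{L+1},\dots,y_{2L})\,dy_{L+1}\cdots dy_{2L}. \tag{A.1}$$
The Markov property and stationarity give $f_i=\mathcal T_qf_{i-1}$. Put $\varepsilon=T^{-c}$, and note that $\varepsilon^k\le1/T$.

**Lemma A.1.** *For $1\le i\le k+1$ we have $f_i\ge1/C$ and $\|f_i\|_s\le C$. The first fold yields estimators $\hat q,\hat m,\hat f_i$ that obey the same smoothness bounds as $q,m,f_i$. With probability tending to one uniformly over $\mathcal M$, they are within $C\varepsilon$ of their targets in the supremum norm.*

**Proof.** The first statement follows from (A.1), Assumption 2.2 and $1/M\le\int f_0\le1$.

Estimate $f_i$, $qf$ and $mf$ by histograms, the last weighted by $Y_t$, with cells of side $b=1/\lceil T^{1/(4L+8)}\rceil$. Each cell value has variance at most $C/(nb^{2L+2})$. By Chebyshev's inequality, some cell deviates from its mean by more than $b$ with probability at most $C/(nb^{3L+5})\to0$. The bias is at most $Cb^{\min(s,1)}\le C\varepsilon$. Taking ratios gives estimators $\tilde q$ and $\tilde m$ with error at most $C\varepsilon$.

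The set of restrictions of $q$ to the cube, as the law ranges over $\mathcal M$, is totally bounded in the supremum norm. Choose a finite $\varepsilon$-net inside this set, and let $\hat q$ be its member nearest to $\tilde q$. Treat $m$ and the $f_i$ in the same way. ∎

We now condition on the first fold and assume that the event in Lemma A.1 occurs. A function determined by this fold is called *known*. Write $\hat{\mathcal T}=\mathcal T_{\hat q}$ and $\hat f=\hat{\mathcal T}\hat f_k$. Then $\|\hat f-f\|_\infty\le C\varepsilon$. We call
$$h_q=(q-\hat q)f,\qquad h_m=(m-\hat m)f,\qquad\rho_i=f_i-\hat f_i\quad(1\le i\le k)$$
the *residual functions*. Each residual function $h$ satisfies $\|h\|_\infty\le C\varepsilon$ and $\|h\|_s\le C$. For each of them, one window provides a random linear functional $\xi$ such that
$$E\xi(\psi)=\int\psi h,\qquad E\xi(\psi)^2\le C\int\psi^2,\qquad|\xi(\psi)|\le Z\|\psi\|_\infty\ \text{ with }EZ^2\le C. \tag{A.2}$$
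In the three cases, $\xi(\psi)$ is respectively
$$\omega_t\Big\{\psi(Y_t,W_t)1(Y_t\in I)-\int(\psi\hat q)(y_0,W_t)\,dy_0\Big\},\quad\omega_t\{Y_t-\hat m(W_t)\}\psi(W_t),\quad\omega_{ti}\psi(W_t)-\int\psi\hat f_i .$$

A *form* is an integral
$$F=\int a(y)\prod_{i=1}^rh_i(y_{\sigma_i})\,dy, \tag{A.3}$$
where $a$ is known, each $h_i$ is a residual function, and each $\sigma_i$ is a list of distinct coordinates of $y$. The form is *admissible* if, for distinct indices $i,j,l$,
$$|\sigma_i\cap\sigma_j|\le\kappa_2,\qquad|\sigma_i|+|\sigma_j|+|\sigma_l|-|\sigma_i\cup\sigma_j\cup\sigma_l|\le\kappa_3. \tag{A.4}$$
We call the left side of the second inequality the *excess* of the three lists.

**Lemma A.2.** *There is an $N_0$, depending only on $s$ and $L$, with the following property. For any $\zeta>0$, each component of $B$ equals, up to $O(1/T)$, a sum of at most $N_0$ admissible forms with $2\le r\le N_0$ and $|a|\le CT^\zeta$.*

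**Proof.** *Step 1: expansion of the design density.* Let $\Delta_q=q-\hat q$ and $\Delta_m=m-\hat m$. For a function $\delta$ on $I^{L+1}$, let $\mathcal D_\delta=\mathcal T_{\hat q+\delta}-\hat{\mathcal T}$. Iterating $f_i=\hat{\mathcal T}f_{i-1}+\mathcal D_{\Delta_q}f_{i-1}$ in its last term gives
$$f=\sum_{i=0}^{k-1}\mathcal D_{\Delta_q}^i\hat{\mathcal T}f_{k-i}+\mathcal D_{\Delta_q}^kf_1 .$$
Define
$$G(\delta)=\frac1{\hat f}\Big\{\hat{\mathcal T}\rho_k+\sum_{i=1}^{k-1}\mathcal D_\delta^i\hat{\mathcal T}(\hat f_{k-i}+\rho_{k-i})\Big\}. \tag{A.5}$$
Then $\|G(\Delta_q)-(f/\hat f-1)\|_\infty\le C\varepsilon^k\le C/T$. Also $\|G(0)\|_\infty\le C\varepsilon$, and $G$ is Lipschitz for the supremum norm on $\{\|\delta\|_\infty\le1\}$.

*Step 2: inversion.* Fix $\eta>0$. Let $\mathcal P$ act, in each variable outside $y_D$, as the $L^2$ projection onto piecewise polynomials of degree less than $\lceil1/\eta\rceil$ on $\lceil T^\eta\rceil$ equal intervals. This operator is bounded for the supremum norm, and its kernel is bounded by $CT^{(L+1)\eta}$. Both $\Delta_q$ and $\Delta_m$ are smooth in these variables. Taylor's theorem, applied to one variable at a time, shows that $\mathcal P$ changes each of them by at most $C/T$.

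Starting from $\delta_0=0$ and $\mu_0=0$, put
$$\delta_{l+1}=\mathcal P\{h_q/\hat f-\delta_lG(\delta_l)\},\qquad\mu_{l+1}=\mathcal P\{h_m/\hat f-\mu_lG(\delta_l)\}. \tag{A.6}$$
Compare this with the identity $\Delta_q=h_q/\hat f-\Delta_q(f/\hat f-1)$ and its analogue for $\Delta_m$. The error $x_l=\|\delta_l-\Delta_q\|_\infty+\|\mu_l-\Delta_m\|_\infty$ satisfies $x_0\le C\varepsilon$ and, inductively, $x_{l+1}\le C(\varepsilon x_l+1/T)$. Hence $x_k\le C/T$, and
$$B=\int\hat v\,\hat f\,\mu_k\,G(\delta_k)+O(1/T). \tag{A.7}$$

*Step 3: overlaps.* A *partial form* is an expression (A.3) in which some variables are left free. We claim that $\delta_l$ and $\mu_l$ are finite sums of admissible partial forms with $r\ge1$, whose lists contain no free variable outside $y_D$. This is trivial for $l=0$. Suppose that it holds for $l$.

Expand $\delta_lG(\delta_l)$ by (A.1) and (A.5). Apart from known functions, a term coming from $\mathcal D^i_\delta$, where $0\le i<k$, contains factors $\delta_l(y_j,\dots,y_{j+L})$ with *distinct* shifts $j\in\{0,\dots,iL\}$. It also contains at most one factor $\rho_{k-i}$. The arguments of that factor are $y_{(i+1)L+1},\dots,y_{(i+2)L}$, and they occur in none of the copies of $\delta_l$.

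Substitute a partial form for each copy of $\delta_l$, using separate integration variables for each. Lists from the copies with shifts $j\ne j'$ can share only coordinates in $D_j\cap D_{j'}$. This and the induction hypothesis give the first part of (A.4). For the second part there are three cases.

- Three lists from one copy have excess at most $\kappa_3$ by induction.
- Three lists from different copies have excess at most that of the three corresponding shifts of $D$.
- If $\sigma_1,\sigma_2$ come from shift $j$ and $\sigma_3$ from shift $j'$, the excess is $|\sigma_1\cap\sigma_2|+|\sigma_3\cap(\sigma_1\cup\sigma_2)|\le\kappa_2+|D_j\cap D_{j'}|\le2\kappa_2\le\kappa_3$.

The list of $\rho_{k-i}$ meets no other list, so it causes no difficulty. The same reasoning applies to $\mu_lG(\delta_l)$. Finally, $\mathcal P$ turns all free variables outside $y_D$ into integration variables, and the new free variables enter only through its known kernel. This proves the claim.

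Every term of $G(\delta_k)$ contains a residual function, as does every term of $\mu_k$. Hence the integral in (A.7) is a sum of admissible forms with $r\ge2$. The numbers of terms, of factors and of kernels of $\mathcal P$ are bounded in terms of $k$ and $L$ alone. Taking $\eta$ small enough gives $|a|\le CT^\zeta$. ∎

**Lemma A.3.** *Each form in Lemma A.2 has an estimator $\hat F$, computed from the remaining folds, such that*
$$E|\hat F-F|\le CT^{2\zeta}\big(T^{-\gamma_0}+\varepsilon T^{-1/2}\big).$$

**Proof.** *Step 1: truncation.* On a cube of dimension $e$, let $\Pi_j$ be the $L^2$ projection onto piecewise polynomials of degree less than $\lceil s\rceil$ on the dyadic cells of side $2^{-j}$, and let $\Pi_{-1}=0$. The kernel $K_j$ of $\Pi_j-\Pi_{j-1}$ satisfies
$$|K_j(y,x)|\le C2^{je}\,1(|y-x|_\infty\le2^{1-j}). \tag{A.8}$$
For a residual function $h$, the component $(\Pi_j-\Pi_{j-1})h$ is bounded by $b_j=C\min(\varepsilon,2^{-sj})$.

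Let $J=\lceil s^{-1}\gamma_0\log_2T\rceil$, and expand each factor of $F$ into its components. The terms with levels $j_1+\dots+j_r>J$ contribute at most $CT^\zeta J^r2^{-sJ}$, and we discard them. At most $(J+1)^r$ terms remain. It suffices to estimate each of them with the stated error, with $T^\zeta$ times a power of $\log T$ in place of $T^{2\zeta}$.

Fix one such term, and relabel so that $j_1\ge\dots\ge j_r$. Write $\theta_i=(\Pi_{j_i}-\Pi_{j_i-1})h_i$. Give each factor its own fold, and let $\bar\xi_i$ be the average of the functional in (A.2) over that fold. Then $\hat\theta_i(y)=\bar\xi_i\{K_{j_i}(y,\cdot)\}$ is unbiased for $\theta_i(y)$.

*Step 2: removal of all but three factors.* Suppose that $r\ge4$, and put $j=j_r\le J/4$. Define the seminorm
$$\|\theta\|_*=\sup\Big|\int a(y)\,\theta(y_{\sigma_r})\prod_{i<r}\psi_i(y_{\sigma_i})\,dy\Big|,$$
where the supremum is over all functions with $|\psi_i|\le1$. We claim that
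$$E\|\hat\theta_r-\theta_r\|_*\le CT^\zeta(2^{\kappa_2j}/n)^{1/2}. \tag{A.9}$$

To see this, write $y_{\sigma_r}=x+o$, with $x$ on the dyadic grid of mesh $2^{-j}$ and $o$ an offset within a cell. The integral is an average, over $o$ and the coordinates outside $\sigma_r$, of an average over the grid. Move the supremum inside the outer average.

With the outer variables fixed, $\psi_i$ depends on at most $\kappa_2$ coordinates of $x$. It is thus a vector with at most $2^{\kappa_2j}$ entries in $[-1,1]$. The grid average is linear in each such vector, so the supremum is a maximum over at most $2^{r2^{\kappa_2j}}$ choices of signs. For each choice, the grid average equals $\bar\xi_r(\Psi)-E\bar\xi_r(\Psi)$ for a nonrandom $\Psi$, and $\|\Psi\|_\infty\le CT^\zeta$ by (A.8). Symmetrization, the maximal inequality for finitely many Rademacher sums, and the envelope $Z$ in (A.2) now give (A.9).

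Let $\tilde\theta_r$ minimize $\|\hat\theta_r-\theta\|_*$ over the functions $\theta$ in the range of $\Pi_j$ with $\|\theta\|_\infty\le b_j$. Since $\theta_r$ is one of these functions, $\|\tilde\theta_r-\theta_r\|_*\le2\|\hat\theta_r-\theta_r\|_*$. There are at least three other factors, each bounded by $b_j$, and $b_j^3\le C\varepsilon2^{-2sj}$. Replacing $\theta_r$ by $\tilde\theta_r$ therefore changes the term, in expected absolute value, by at most
$$CT^\zeta\varepsilon\,2^{(\kappa_2/2-2s)j}n^{-1/2}\le CT^\zeta\varepsilon\,n^{-1/2}\big\{1+2^{(\kappa_2-4s)J/8}\big\}. \tag{A.10}$$
Absorb $\tilde\theta_r$ into $a$. The new weight is still bounded by $CT^\zeta$ and is independent of the folds not yet used. Repeat the step until three factors remain.

*Step 3: the last two or three factors.* Now $r\in\{2,3\}$, and we replace each $\theta_i$ by $\hat\theta_i$. The error is a sum, over nonempty $S\subset\{1,\dots,r\}$, of terms $R_S$ in which $\hat\theta_i-\theta_i$ appears for $i\in S$ and $\theta_i$ appears for $i\notin S$. Put $a_S=a\prod_{i\notin S}\theta_i$. Then $R_S$ is obtained by applying the independent functionals $\bar\xi_i-E\bar\xi_i$, $i\in S$, to
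$$\Psi_S\big((x_i)_{i\in S}\big)=\int a_S(y)\prod_{i\in S}K_{j_i}(y_{\sigma_i},x_i)\,dy .$$
Using (A.2) in one argument at a time gives $ER_S^2\le Cn^{-|S|}\int\Psi_S^2$. By (A.8),
$$\int\Psi_S^2\le C\|a_S\|_\infty^2\iint\prod_{i\in S}2^{j_i|\sigma_i|}\,1\big(|y_{\sigma_i}-y'_{\sigma_i}|_\infty\le2^{2-j_i}\big)\,dy\,dy'\le C\|a_S\|_\infty^22^{\lambda_S}.$$
Here each coordinate contributes to $\lambda_S$ the sum of the levels of the lists in $S$ that contain it, less the largest of those levels.

If $|S|=1$, then $\lambda_S=0$ and $\|a_S\|_\infty\le CT^\zeta\varepsilon$. If $|S|=2$, then $\lambda_S\le\kappa_2J/2$. If $|S|=3$, then (A.4) and $2(j_2-j_3)+3j_3\le J$ give
$$\lambda_S=|\sigma_1\cap\sigma_2|\,j_2+|\sigma_3\cap(\sigma_1\cup\sigma_2)|\,j_3\le\kappa_2(j_2-j_3)+\kappa_3j_3\le J\max(\kappa_2/2,\ \kappa_3/3).$$
The expected absolute error in this step is thus at most
$$CT^\zeta\big\{\varepsilon n^{-1/2}+2^{\kappa_2J/4}n^{-1}+2^{\kappa_3J/6}n^{-3/2}\big\}. \tag{A.11}$$

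Finally, $2^{sJ}\asymp T^{\gamma_0}$. The inequality $\gamma_0\le4s/(4s+\kappa_2)$ makes both $2^{(\kappa_2-4s)J/8}T^{-1/2}$ and $2^{\kappa_2J/4}T^{-1}$ of order at most $T^{-\gamma_0}$. The inequality $\gamma_0\le9s/(6s+\kappa_3)$ does the same for $2^{\kappa_3J/6}T^{-3/2}$. Since $T/n=O(\log^4T)$, the lemma follows from (A.10) and (A.11). ∎

**Proof of Theorem 2.1.** Choose $2\zeta<\min(c,\gamma_0-\gamma)$, and let $\hat B$ be the sum of the estimators in Lemma A.3. Since $\gamma_0\le1$, Lemmas A.2 and A.3 give $\hat B-B=o_P(T^{-1/2})+o_P(T^{-\gamma})$.

We have $b^\tau\Sigma b=\inf_\psi\int\{b^\tau u-\psi(y_D)\}^2f$. Assumption 2.1 and $f\ge1/C$ therefore bound the eigenvalues of $\Sigma$ away from zero. It follows that $\|\hat v-\Sigma^{-1}(u-g)\|_\infty\le C\varepsilon$. By (2.3)–(2.5),
$$\hat\beta-\beta=\frac1{T_1}\sum_t\omega_t\hat v(W_t)e_t+\Big\{\frac1{T_1}\sum_t\omega_t(\hat v\Delta_m)(W_t)-\int\hat v\Delta_mf\Big\}-(\hat B-B).$$
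The term in braces is a centred average of geometrically mixing variables bounded by $C\varepsilon$. Its variance is $O(\varepsilon^2/T)$. Replacing $\hat v$ by $\Sigma^{-1}(u-g)$ in the first term changes it by an average of martingale differences, again with variance $O(\varepsilon^2/T)$. Restoring the omitted $o(T)$ summands, and replacing $T_1$ by $T$, changes it by $o_P(T^{-1/2})$. All these bounds are uniform over $\mathcal M$, which proves (2.7). The last statement follows from the central limit theorem for stationary ergodic martingale differences. ∎

**Proof of Theorem 2.2.** Criterion (2.6) retains $a$ if $|\hat\beta_a|>(\Lambda_T/T)^{1/2}$ and drops it if the reverse inequality holds. By (2.7), $|\hat\beta-\beta|=o_P\{(\Lambda_T/T)^{1/2}\}$ uniformly over $\mathcal M$. This proves (i).

For (ii), the histogram ratio $\tilde m$ in Lemma A.1 does not use $D$. Put $\hat D=\{i:n_i(\tilde m)>1/\log T\}$. We have $n_i(m)=0$ for $i\notin D$, and $|n_i(\tilde m)-n_i(m)|\le C\varepsilon$ for all $i$ with probability tending to one. The assertion follows. ∎

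**Proof of Theorem 2.3(i).** Write $\kappa=\kappa_2$, $d_*=\max D$ and $\ell=\lceil(4s+\kappa)/(8s)\rceil$. Choose $j\ge1$ such that $S=\{i\in D:i+j\in D\}$ has $\kappa$ elements, and put $Z_t=(Y_{t-i})_{i\in S}$. Both $Z_t$ and $Z_{t-j}$ are subvectors of $X_t$.

Fix $\gamma'$ with $4s/(4s+\kappa)<\gamma'<\gamma$. Let $\vartheta=T^{-\gamma'}$ and $N=\lfloor(\vartheta^{1/2}\log^2T)^{-1/s}\rfloor$. Since $N^\kappa=T^{\gamma'\kappa/(2s)+o(1)}$ and $\kappa>4s$, there is a $c'>0$ such that
$$TN^{-\kappa}+\vartheta^2T^2N^{-\kappa}+T\vartheta^{2\ell+2}=O(T^{-c'}). \tag{A.12}$$

*Step 1: the two models.* Take a smooth $b$ supported in $(-1,1)^\kappa$ with $\sum_{\alpha\in\mathbb Z^\kappa}b(z-\alpha)^2=1$. Put $\Gamma(z)=\sum_\alpha w_\alpha b(Nz-\alpha)$, where the $w_\alpha$ are standard normal, periodic modulo $N$ in each index, and otherwise independent. Then $\Gamma(z)$ has variance one. The values $\Gamma(z)$ and $\Gamma(z')$ are independent unless every coordinate of $z-z'$ is within $2/N$ of an integer.

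Let $R_t=Y_t-Y_{t-d_*}/2$, and let the $\eta_t$ be independent standard normal variables. We compare
$$R_t=\vartheta^{1/2}\{\Gamma(Z_t)+\Gamma(Z_{t-j})\}+(1-\vartheta)\eta_t \tag{A.13}$$
with
$$\sum_{i=0}^\ell(-\vartheta)^iR_{t-ij}=\eta_t. \tag{A.14}$$
For fixed $\Gamma$, model (A.13) has $\beta=0$. With probability tending to one, $\max|w_\alpha|\le\log T$, and then $\|\vartheta^{1/2}\Gamma\|_s=o(1)$. Model (A.14) is a linear autoregression of order at most $L_0$. Its lags in $D$ are absorbed into $\phi$, and its coefficient at the lag $a=d_*+j\notin D$ is $-\vartheta/2+O(\vartheta^2)$. A selector with resolution $T^{-\gamma}$ would distinguish the two models according to whether $a\in\hat A$.

We use the following form of Harris' theorem (Hairer and Mattingly (2011)). Suppose that a kernel satisfies $PV\le\lambda V+K$ with $\lambda<1$. Suppose also that $P(y,\cdot)$ dominates a fixed measure of positive mass for all $y$ in $\{V\le R\}$, for some $R>2K/(1-\lambda)$. Then the kernel has a unique stationary law $\pi$, and $\|P^n(y,\cdot)-\pi\|_{TV}\le C\{1+V(y)\}\lambda_1^n$. The constants $C$ and $\lambda_1<1$ depend only on $\lambda,K,R$ and that mass.

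On the event $\max|w_\alpha|\le\log T$, our models have $|m(y)|\le\frac34\max_i|y_i|+1$ and Gaussian errors with variance in $[1/2,1]$. The theorem applies to their $L$-step kernels with common constants, on taking $V(y)=\max_i(3/4)^{i/L}|y_i|$. Their stationary laws therefore lie in $\mathcal M$. Moreover, we may start both models from independent standard normal values at times $t\le0$ and run them to time $2T$. The last $T$ values are then within $o(1)$ of stationarity in total variation.

Let $P$ be the law of this path under (A.13), averaged over the unrestricted Gaussian field $\Gamma$. Let $Q$ be its law under (A.14). It suffices to show that $\|P-Q\|_{TV}\to0$.

*Step 2: collisions.* Say that two distinct times $t,t'>-j$ *collide* if each coordinate of $Z_t-Z_{t'}$ is within $2/N$ of an integer. Under $Q$, each observation is conditionally normal with variance one. A collision constrains $\kappa$ distinct observations, each relative to an earlier one. By successive conditioning, it has probability at most $CN^{-\kappa}$.

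Suppose that some time collides with at least $KL$ others. The earliest time in this group is then within $4/N$, in the same sense, of $K$ later times that are at least $L$ apart. The same argument bounds the probability of this by $CT(CTN^{-\kappa})^K$. By (A.12), this tends to zero for a large fixed $K$.

Let $\mathcal G_t$ be the event that, among the times up to $t$, each collides with fewer than $KL$ others, and that $|R_i|\le\log T$ for $-\ell j<i<t$. These events decrease with $t$, each $\mathcal G_t$ is determined before time $t$, and $Q(\mathcal G_{2T})\to1$.

*Step 3: conditional laws.* Integrating out the Gaussian coefficients shows that the density of $(R_1,\dots,R_t)$ under $P$, given the initial values, is the $N(0,\Omega)$ density evaluated along the path. Here $\Omega$ is the covariance matrix that (A.13) would have if the observed $Z_i$ were fixed. It is determined before time $t$. Hence $R_t$ is conditionally normal under $P$, with mean and variance
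$$\Omega_{t,<}\Omega_{<,<}^{-1}R_<\qquad\text{and}\qquad\Omega_{tt}-\Omega_{t,<}\Omega_{<,<}^{-1}\Omega_{<,t}, \tag{A.15}$$
where $<$ denotes the indices $1,\dots,t-1$.

On $\mathcal G_t$, the difference $\Xi$ between $\Omega$ and the identity matrix has absolute row sums at most $C\vartheta$. The quantities (A.15) therefore differ from their counterparts under $Q$ by $O(\vartheta\log T)$.

Suppose further that $t>\ell j$ and that none of $t,t-j,\dots,t-\ell j$ collides with a time up to $t$. Rows $t,t-j,\dots,t-(\ell-1)j$ of $\Omega$ then have $1+\vartheta^2$ on the diagonal, $\vartheta$ at distance $j$, and zeros elsewhere. They agree with the corresponding rows of the covariance matrix of the moving average $R_i^0=\eta_i+\vartheta\eta_{i-j}$. Expand the inverse in (A.15) as a Neumann series. All terms of degree at most $\ell$ in $\Xi$ agree with those for the moving average, and the remainder is $O(\vartheta^{\ell+1}\log T)$. The moving average satisfies
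$$\sum_{i=0}^\ell(-\vartheta)^iR^0_{t-ij}=\eta_t-(-\vartheta)^{\ell+1}\eta_{t-(\ell+1)j}.$$
Its conditional mean and variance, evaluated at the observed past, are thus within $O(\vartheta^{\ell+1}\log T)$ of those under $Q$. The same is then true of (A.15).

Let $P'$ follow the conditional laws of $P$ while $\mathcal G_t$ holds, and those of $Q$ afterwards. For normal laws with variances near one, the Kullback–Leibler divergence is at most a constant times the sum of the squared differences of the means and of the variances. The chain rule, Step 2 and (A.12) give
$$KL(Q,P')\le C\log^2T\,\big(\vartheta^2+\vartheta^2T^2N^{-\kappa}+T\vartheta^{2\ell+2}\big)\to0 .$$
The densities of $P$ and $P'$ agree on $\mathcal G_{2T}$. By Pinsker's inequality,
$$\|P-Q\|_{TV}\le Q(\mathcal G_{2T}^c)+\|P'-Q\|_{TV}\to0.\qquad∎$$

**Proof of Theorem 2.3(ii).** Write $\kappa=\kappa_2$. Since $\kappa_3=3\kappa$, there are shifts $0=j_1<j_2<j_3$ for which the three sets $S_{ii'}=D_{j_i}\cap D_{j_{i'}}$ are disjoint and have $\kappa$ elements each. Put $L'=j_3+\max D\le L$. Given $r_T=o(T^{-3s/(2s+\kappa)})$, choose integers $N$ such that $\delta=N^{-s}$ satisfies
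$$\delta^3/r_T\to\infty,\qquad T\delta^2N^{-\kappa}\to0. \tag{A.16}$$

*Step 1: the two models.* Divide $I$ into equal intervals $I_0,\dots,I_{L'}$, and say that a point of $I_l$ has *colour* $l$. Choose smooth functions $\psi_l$ and $\chi_l$ supported in the interior of $I_l$, with $\int\psi_l=0$, $\int y\psi_l(y)\,dy\ne0$, and $\chi_l=1$ on the support of $\psi_l$. For $z=(z_0,\dots,z_{L'})$, put
$$a_i(z)=\psi_{j_i}(z_{j_i})\prod_{l\in D_{j_i}}\chi_l(z_l),\qquad i=1,2,3 .$$

Let $b$ be smooth, equal to one on $[0,1]^\kappa$ and supported in $(-1,2)^\kappa$. Consider the field $\sum_\alpha w_\alpha b(Nx-\alpha)$, with the $w_\alpha$ independent and uniform on $[0,2\pi]$. At every $x$ some $w_\alpha$ has coefficient exactly one, so the value of the field is uniform modulo $2\pi$. Let $\Theta_{12},\Theta_{13},\Theta_{23}$ be independent copies of this field, with $\Theta_{ii'}$ evaluated at $z_{S_{ii'}}$. Define
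$$g_1=a_1\cos(\Theta_{12}-\Theta_{13}),\qquad g_2=a_2\cos(\Theta_{23}-\Theta_{12}),\qquad g_3=a_3\cos(\Theta_{13}-\Theta_{23}).$$

The function $g_i$ depends only on the $z_{j_i+l}$ with $l\in\{0\}\cup D$. Let $g_i^\circ(y_0,y_D)$ be its value at $z_{j_i+l}=y_l$. We compare the chains on $I$ with transition densities
$$q_\Theta=1+\delta(g_1^\circ+g_2^\circ+g_3^\circ)\qquad\text{and}\qquad\bar q=1+\tfrac14\delta^3(a_1a_2a_3)(y_0,\dots,y_{L'}).$$

Let $u$ be the product $a_1a_2a_3$ with the factor $\psi_0(y_0)$ omitted. It is smooth, is not identically zero, and contains the factor $\chi_{L'}(y_{L'})$ with $L'\notin D$. Hence it satisfies Assumption 2.1. Under $q_\Theta$ we have $\beta=0$. Under $\bar q$ we have $\phi=1/2$ and $\beta=\frac14\delta^3\int y\psi_0(y)\,dy$, so that $|\beta|\ge r_T$ for large $T$.

Since $\delta N^s=1$, all these densities satisfy Assumption 2.2. They are at least $1/2$, so by Doeblin's condition the chains converge to stationarity at a uniform geometric rate. Their stationary laws lie in $\mathcal M$. We may start them with $Y_t=0$ for $t\le0$, where all the $\psi_l$ and $\chi_l$ vanish, and run them to time $2T$. Let $P$ be the law of the path under $q_\Theta$, averaged over $\Theta$, and let $Q$ be its law under $\bar q$. It suffices to prove that $\chi^2(P,Q)\to0$.

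*Step 2: factorization.* Since $\int\psi_l=0$, the colours of $Y_1,\dots,Y_{2T}$ are independent and uniform under all these laws. Condition on the colours, and let $E_0$ denote expectation when the observations are independent and uniform on their colour intervals.

Assign an observation $Y_{t'}$ of colour $l$ to group $t'+l$. Let $B_t$ be the set of $i\in\{1,2,3\}$ such that, for each $l\in\{j_i\}\cup D_{j_i}$, the time $t-l$ lies in $\{1,\dots,2T\}$ and $Y_{t-l}$ has colour $l$. At any one time at most one $g_i^\circ$ is nonzero. The likelihood under $q_\Theta$ is therefore $\prod_t\ell_t$, where
$$\ell_t=\prod_{i\in B_t}\{1+\delta g_i(Y_t,\dots,Y_{t-L'})\}.$$
The factor $\ell_t$ involves only observations in group $t$. Integrating the most recent observation first shows that $E_0\ell_t=1$.

The likelihood under $\bar q$ is $\prod_t\bar\ell_t$, where $\bar\ell_t=1+\delta^3a_1a_2a_3/4$ if $B_t=\{1,2,3\}$, and $\bar\ell_t=1$ otherwise. The three angles in $g_1,g_2,g_3$ sum to zero. Expanding the cosines gives
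$$\ell_t-\bar\ell_t=\delta\sum_\nu c_\nu(z)\exp\{\mathrm i(\nu_1\Theta_{12}+\nu_2\Theta_{13}+\nu_3\Theta_{23})\}. \tag{A.17}$$
Here the $c_\nu$ are bounded and nonrandom, and $\nu$ ranges over finitely many nonzero integer vectors with $\nu_1+\nu_2+\nu_3=0$. Each such vector has at least two nonzero entries.

Let $\ell_t'$ be formed from an independent copy $\Theta'$ of the fields. Because the groups are disjoint,
$$1+\chi^2(P,Q)=E\prod_t(1+V_t)\le E\exp\Big(\sum_tV_t\Big),\qquad V_t=E_0\frac{(\ell_t-\bar\ell_t)(\ell'_t-\bar\ell_t)}{\bar\ell_t}. \tag{A.18}$$
The outer expectation is over the colours, $\Theta$ and $\Theta'$. Given the colours, $EV_t=0$ by (A.17).

*Step 3: moments.* By (A.17), $V_t/\delta^2$ is a bounded number of integrals $\int c(z)F_{12}F_{13}F_{23}\,dz$ with $|c|\le C$. The $F_{ii'}$ are independent random fields of modulus one in the disjoint blocks of variables $z_{S_{ii'}}$. At least two of them have mean zero at every point. Condition on the remaining field.

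Divide the domains of the two centred fields into cells of side $1/N$, and sort the cells into classes according to their indices modulo 3. The restrictions of a field to the cells of one class are independent. For a fixed pair of classes, the integral becomes a double sum of at most $N^{2\kappa}$ terms. Each term is bounded by $CN^{-2\kappa}$ and is centred in either field given the other.

For martingale differences $\xi_i$ and $l\ge2$, Rio (2009) proves that $\|\sum\xi_i\|_{L^l}^2\le(l-1)\sum\|\xi_i\|_{L^l}^2$. Apply this to real and imaginary parts, once in each index of the double sum. The result is $\|V_t\|_{L^l}\le Cl\delta^2N^{-\kappa}$. At most $2T+L'$ of the $V_t$ are nonzero, so (A.16) and (A.18) give
$$\chi^2(P,Q)\le\sum_{l\ge2}\frac{(Cl\,T\delta^2N^{-\kappa})^l}{l!}\to0.\qquad∎$$

**Proof of Corollary 2.1.** Theorem 2.2 with $\Lambda_T=T^{1-2\gamma}$ and $\gamma\uparrow\min(1/2,\gamma_0)$ gives $\gamma_*\ge\min(1/2,\gamma_0)$. In the lag design, compare Gaussian white noise with the Gaussian autoregression that has a single coefficient $T^{-\gamma}$, at a lag outside $D$. Their Kullback–Leibler divergence is $O(T^{1-2\gamma})$, so $\gamma_*\le1/2$. Part (i) now follows from Theorem 2.3(i).

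The condition $\kappa_3\le3s+9\kappa_2/4$ says that the first term in (2.2) is the minimum, so Theorem 2.3(i) also gives (ii). Under the conditions of (iii), $\gamma_0=3s/(2s+\kappa_2)<1/2$, and Theorem 2.3(ii) supplies the matching bound. ∎

## References

Aronow, P. M. and Lopatto, P. (2026). Nearly-minimax variance estimation under rough random design. arXiv:2607.13170.

Bunea, F. (2004). Consistent covariate selection and post model selection inference in semiparametric regression. *Ann. Statist.* **32**, 898-927.

Cheng, B. and Tong, H. (1992). On consistent nonparametric order determination and chaos. *J. Roy. Statist. Soc. Ser. B* **54**, 427-449.

Dong, C., Gao, J. and Tong, H. (2007). Semiparametric penalty function method in partially linear model selection. *Statist. Sinica* **17**, 99-114.

Frieze, A. and Kannan, R. (1999). Quick approximation to matrices and applications. *Combinatorica* **19**, 175-220.

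Gao, J. and Tong, H. (2004). Semiparametric nonlinear time series model selection. *J. Roy. Statist. Soc. Ser. B* **66**, 321-336.

Gao, J. and Yee, T. (2000). Adaptive estimation in partially linear autoregressive models. *Canad. J. Statist.* **28**, 571-586.

Hairer, M. and Mattingly, J. C. (2011). Yet another look at Harris' ergodic theorem for Markov chains. In *Seminar on Stochastic Analysis, Random Fields and Applications VI*, 109-117. Birkhäuser, Basel.

Kerkyacharian, G. and Picard, D. (1996). Estimating nonquadratic functionals of a density using Haar wavelets. *Ann. Statist.* **24**, 485-507.

Liu, L., Mukherjee, R., Newey, W. K. and Robins, J. M. (2017). Semiparametric efficient empirical higher order influence function estimators. arXiv:1705.07577.

Perry, A., Wein, A. S., Bandeira, A. S. and Moitra, A. (2018). Optimality and sub-optimality of PCA I: spiked random matrix models. *Ann. Statist.* **46**, 2416-2451.

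Rio, E. (2009). Moment inequalities for sums of dependent random variables under projective conditions. *J. Theoret. Probab.* **22**, 146-163.

Robins, J., Li, L., Mukherjee, R., Tchetgen Tchetgen, E. and van der Vaart, A. (2017). Minimax estimation of a functional on a structured high-dimensional model. *Ann. Statist.* **45**, 1951-1987.

Robins, J., Li, L., Tchetgen, E. and van der Vaart, A. (2008). Higher order influence functions and minimax estimation of nonlinear functionals. In *Probability and Statistics: Essays in Honor of David A. Freedman*, 335-421. Institute of Mathematical Statistics.

Robins, J., Tchetgen Tchetgen, E., Li, L. and van der Vaart, A. (2009). Semiparametric minimax rates. *Electron. J. Statist.* **3**, 1305-1321.

Robinson, P. M. (1988). Root-N-consistent semiparametric regression. *Econometrica* **56**, 931-954.

Shi, J. and Shah, R. D. (2026). Conditional independence testing in time series. arXiv:2609.20772.

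Wang, L., Brown, L. D., Cai, T. T. and Levine, M. (2008). Effect of mean on variance function estimation in nonparametric regression. *Ann. Statist.* **36**, 646-664.

Yao, Q. and Tong, H. (1994). On subset selection in nonparametric stochastic regression. *Statist. Sinica* **4**, 51-70.

Zheng, X. and Loh, W. Y. (1995). Consistent variable selection in linear models. *J. Amer. Statist. Assoc.* **90**, 151-156.
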